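# Sharp Oversmoothing Rates for Gradient Gating on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the Dirichlet energy can decay under Gradient Gating (**G²**) with exponent $p$. The original guarantee is qualitative and concerns a scalar ODE without a learned gate, near a steady state. Our bounds are global, allow many channels and layer-dependent weights, and cover the discrete network itself. For general gates and $p>1$, the fastest decay at depth $t$ is $t^{-2/(p-1)}$. Our main theorem shows that a balance condition on the gate improves this to $t^{-2/q}$ for almost every input. Here $q=p$ for the ODE and $q=\min(p,2p-2)$ for the network. The proof uses a cancellation that makes the dynamics nearly volume preserving at low energy. Each exponent is attained on an open set of inputs, and at $p=1$ the network can oversmooth exponentially fast.

## 1 Introduction

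Graph Neural Networks (GNNs) compute node representations by repeated exchanges between neighbors. Depth lets distant nodes interact, but it can also drive all features to a common value. For standard convolutional and attentional models, this *oversmoothing* is exponentially fast under suitable conditions on the weights (Oono & Suzuki, 2020; Cai & Wang, 2020; Wu et al., 2023).

Rusch et al. (2023) introduced **G²** as a remedy: the update of a node slows down when its neighborhood becomes smooth. Their main theoretical result, Proposition 3.4, states that nonnegative constant states of the associated ODE are not exponentially stable. It assumes one channel, no learned gate, symmetric averaging and one node held fixed. Its proof derives an algebraic *upper* bound for an approximate system, whereas excluding exponential decay requires a lower bound.

Our goal is to prove sharp lower bounds for the architecture with its weights and learned gate in place. The main difficulty is *drift*. A layer with weights or biases usually maps a constant state to a different constant state. The nodes then move toward the new value at different gated speeds, and this difference in speed can itself smooth the features. We show that for a large class of gates the drift preserves volume to leading order, so it cannot accelerate smoothing for typical inputs of the ODE.

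**Main Contributions.**

- For the scalar model of Rusch et al., we prove that the energy has exact order $t^{-2/p}$ for every nonnegative, nonconstant input. No symmetry, fixed node or smallness is needed (Proposition 3.1).
- For multi-channel models with balanced gates and arbitrary bounded weights, we prove an energy lower bound for almost every input with a bounded trajectory (Theorem 3.3). Its constant depends neither on the input nor on the number of nodes.
- We show that the exponents are optimal, and that neither the balance condition nor the exceptional null set can be removed. We also show that the network and its continuous limit have different worst-case exponents for balanced gates when $p<2$ (Section 4).

## 2 Gradient Gating

Let $\mathcal G$ be a connected simple undirected graph with $v\ge2$ nodes, neighborhoods $\mathcal N_i$ and maximal degree $\bar d$. A state $X\in\mathbb R^{v\times m}$ has rows $X_i$. It is *constant* if all its rows agree.

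Write $U(X)=\sigma(F_\theta(X,\mathcal G))$ for the proposed update and $H(X)=\hat\sigma(\hat F_{\hat\theta}(X,\mathcal G))$ for the gate. The **G²** vector field is
$$
V(X)=\tau(X)\odot\big(U(X)-X\big),\qquad \tau_{ik}=\tanh\Big(\sum_{j\in\mathcal N_i}|H_{ik}-H_{jk}|^p\Big). \tag{1}
$$
We study the *network* with step size $0<h\le1$,
$$
X^{n+1}=X^n+hV_n(X^n), \tag{2}
$$
and the *ODE*
$$
\dot X(t)=V_t(X(t)). \tag{3}
$$
The usual architecture is (2) with $h=1$. The subscripts indicate that $U$ and $H$ may change arbitrarily with $n$, or measurably with $t$. For the network we put $X(t)=X^{\lfloor t/h\rfloor}$, and for the ODE we put $X^n=X(n)$.

We measure smoothness by
$$
\mathcal E_q(X)=\frac1v\sum_i\sum_{j\in\mathcal N_i}\|X_i-X_j\|^q,\qquad \delta(X)=\max_{i\sim j}\|X_i-X_j\|.
$$
The Dirichlet energy is $\mathcal E=\mathcal E_2$. On a fixed graph, $\mathcal E_q\asymp\delta^q$, where $\asymp$ denotes equality up to positive constant factors.

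**Confinement.** Fix $Q=(-R,R)^{v\times m}$, and let $\mu$ be the uniform probability measure on $Q$. A trajectory is *confined* if it stays in $Q$. If $|\sigma|\le R$, every trajectory starting in $Q$ is confined, because $0\le\tau_{ik}<1$. This is the maximum principle of Rusch et al. For unbounded activations such as ReLU, every bounded trajectory is confined for some $R$.

**Assumptions.** Call a function $f$ on $Q$ *$L$-Lipschitz at node $i$* if
$$\|f(X)-f(Y)\|\le L\max_{j\in\mathcal N_i\cup\{i\}}\|X_j-Y_j\|.$$
The following conditions are imposed at every depth with the same $L$.

**(A)** The rows $U_i$ and $H_i$ are $L$-Lipschitz at $i$, and $\|U_i\|\le L$ on $Q$. Both $U$ and $H$ map constant states to constant states.

**(B)** The gate is *balanced*. This means that $H$ is $C^1$, that each $\partial H_{ik}/\partial X_{jk}$ is $L$-Lipschitz at $i$, and that the quantities
$$
\beta^k_{ij}=\frac{\partial (H_{ik}-H_{jk})}{\partial X_{ik}}
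$$
satisfy $\beta^k_{ij}=\beta^k_{ji}$ at every constant state, for all edges $i\sim j$ and channels $k$.

Condition (A) covers GAT, GraphSAGE and mean-aggregation GCN with bounded weights and biases and Lipschitz activations.

Condition (B) restricts only the gate. It holds for the gate $H(X)=X$ analyzed by Rusch et al. More generally, consider
$$
H_i=\hat\sigma\Big(W_1X_i+W_2\sum_{j\in\mathcal N_i}\hat A_{ij}(X)X_j+b\Big), \tag{4}
$$
where $\hat\sigma'$ is Lipschitz and $\hat A$ is right stochastic, with smooth entries depending on the neighborhood of $i$. At a constant state the derivatives of $\hat A$ drop out, since its rows sum to one. With $z$ the common preactivation, this gives
$$\beta_{ij}^k=\hat\sigma'(z_k)\big((W_1)_{kk}-(W_2)_{kk}\hat A_{ji}\big).$$
Hence (4) is balanced in either of two cases:

- $\hat A$ is symmetric at constant states, as Rusch et al. assume for their aggregation matrix.
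- $W_2$ has zero diagonal. In this case the graph and $\hat A$ are unrestricted.

Unless stated otherwise, constants depend only on $p,m,\bar d,L,R$.

## 3 Properties of G²-GNN

Proofs are given in the Supplementary Material (**SM**).

**The exact rate without drift.** The model analyzed by Rusch et al. has $m=1$ and reads
$$
\dot X_i=\tanh\Big(\sum_{j\in\mathcal N_i}|X_j-X_i|^p\Big)\Big(\mathrm{ReLU}\Big(\sum_{j\in\mathcal N_i}A_{ij}X_j\Big)-X_i\Big). \tag{5}
$$
We allow the right-stochastic matrix $A$ to depend on both time and state.

**Proposition 3.1.** *Let $p>0$, and let $X(t)$ be an absolutely continuous solution of (5) with nonnegative, nonconstant input. Then $w=\max_iX_i-\min_iX_i$ satisfies*
$$
w(t)\ge\big(w(0)^{-p}+2p\bar d\,t\big)^{-1/p}. \tag{6}
$$
*This bound also holds if some nodes are held fixed. If no node is held fixed and $A_{ij}\ge\underline a>0$ on all edges, then $\mathcal E(X(t))\asymp(1+t)^{-2/p}$, with constants depending on $\mathcal G,p,\underline a,w(0)$.*

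Such inputs exist arbitrarily close to every constant state $c\ge0$. Thus (6) implies Proposition 3.4 of Rusch et al.

**General gates.** In the presence of drift, the same direct estimate loses one power.

**Proposition 3.2.** *Assume (A) and $p>1$. Every confined solution of the ODE with nonconstant input satisfies*
$$\delta(X(t))\ge\big(\delta(X(0))^{1-p}+Ct\big)^{-1/(p-1)}.$$
*Every confined trajectory of the network either becomes exactly constant at finite depth or satisfies*
$$\limsup_{n\to\infty} n^{2/(p-1)}\mathcal E(X^n)>0.$$

**Balanced gates prevent fast smoothing.** Section 4 shows that this loss occurs for some inputs even when $H(X)=X$. An improvement therefore cannot come from an estimate that holds along every trajectory. Our main result obtains one for almost every input.

Call a layer of (2) *nonsingular* if its Jacobian determinant is nonzero almost everywhere in $Q$.

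**Theorem 3.3.** *Assume (A) and (B). For the ODE, let $p\ge1$ and $q=p$. For the network, let $p>1$ and $q=\min(p,2p-2)$. There are $\kappa,h_0>0$, depending only on $p,m,\bar d,L,R$, with the following properties.*

*(a) For the ODE, and for the network with $h\le h_0$, every $T>1$ satisfies*
$$
\mu\Big\{X(0):\ X([0,T])\subset Q,\ \int_0^T\mathcal E_q(X(t))\,dt\le\kappa\log T\Big\}\le T^{-m(v-1)/(2q)}. \tag{7}
$$

*(b) For the ODE, and for the network with any $h\le1$ and nonsingular layers, almost every input with a confined trajectory satisfies*
$$
\int_0^\infty\mathcal E_q(X(t))\,dt=\infty,\qquad \limsup_{t\to\infty}\,t\,\mathcal E_q(X(t))\ge\kappa. \tag{8}
$$
*In particular, $\limsup_{t\to\infty}t^{2/q}\mathcal E(X(t))>0$.*

For $p=2$, the theorem concerns the Dirichlet energy itself. The energies of the successive layers are not summable, whatever the weights.

The mechanism is visible in the case $m=1$, $H(X)=X$, $U(X)=X+b$. To leading order, $V_i=b\sum_{j\in\mathcal N_i}|X_i-X_j|^p$. This field has divergence zero, because the two endpoints of each edge contribute opposite terms.

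Balance preserves this cancellation, so volume contracts at a rate of at most $Cv\mathcal E_q$. On the other hand, the states of small energy have small volume. Moving a set of inputs of positive measure into them therefore requires a large accumulated energy.

**Standard layers are nonsingular.** The next result allows Theorem 3.3(b) to be used at $h=1$.

**Proposition 3.4.** *Assume (A) and $p>1$.*

*(i) For a given sequence $(V_n)$, all layers are nonsingular for all but countably many $h$.*

*(ii) Suppose that $H$ is real analytic on $Q$, and that $U(X)\in\{U^1(X),\dots,U^s(X)\}$ for all $X\in Q$, where the $U^l$ are real analytic on $Q$. Then the layer is nonsingular for every $h$.*

Part (ii) allows ReLU, leaky ReLU, max aggregation and softmax attention in $U$, since fixing the branch of each piecewise unit gives an analytic map. The gate may use, for instance, tanh, sigmoid, softplus or GELU.

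By the area formula, preimages of null sets under nonsingular layers are null. For such layers, exact collapse in Proposition 3.2 therefore occurs only on a null set.

**Individual nodes and rank.** A bound on the total energy does not by itself stop two nodes from merging, or the feature matrix from losing rank. The volume argument also controls these events in the low-energy regime.

**Proposition 3.5.** *In the setting of Theorem 3.3(b), let $P$ be a nonconstant polynomial in the entries of $X$. For almost every input whose trajectory is confined and satisfies $\mathcal E(X(t))\to0$,*
$$\lim_{n\to\infty}\frac1n\log|P(X^n)|=0.$$

Taking $P=X_{ik}-X_{jk}$ shows that no two nodes merge exponentially fast along these trajectories. Taking a maximal minor of $X$ shows that the smallest singular value does not decay exponentially fast.

## 4 Sharpness Results

**The logarithm is optimal on every graph.**

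**Proposition 4.1.** *Let $p\ge1$, $U\equiv0$ and $H(X)=X$. For both (2) and (3), every input in $Q$ satisfies*
$$\int_0^T\mathcal E_p(X(t))\,dt\le C(1+\log T)\qquad(T\ge1).$$

Thus, when $q=p$, the threshold in (7) is optimal up to a factor independent of $v$.

The pointwise rate $t^{-2/p}$ is attained as well. Take one edge, $m=1$, $H(X)=X$ and $U_1=U_2=(X_1+X_2)/2$. The difference $z=X_1-X_2$ has velocity $-z\tanh|z|^p$. Hence $\mathcal E\asymp t^{-2/p}$ for both dynamics and every nonconstant input.

**Balance and the null set are both needed.** The remaining examples have $m=R=1$ and use the path with center $0$ and leaves $1,2$. Put $z_a=X_a-X_0$ for $a=1,2$, and let $A$ be the mean over neighbors.

**Proposition 4.2.** *Let $U(X)=X+\frac14$ and $H(X)=X+2AX$. For both (2) and (3), a nonempty open set of inputs has confined trajectories along which*

- *$\mathcal E\asymp t^{-2/(p-1)}$ if $p>1$;*
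- *$\mathcal E$ decays exponentially if $p=1$.*

*The same holds for the balanced gate $H(X)=X$, for small inputs with $z_1=z_2>0$.*

In particular, a GraphSAGE gate with shared weights can cause exponential oversmoothing at $p=1$.

**The transition at $p=2$.** For $p<2$, the second-order term in the Jacobian of a layer dominates the divergence. Alternating biases turn this term into a contraction.

**Proposition 4.3.** *Consider the network with any $h\in(0,1]$, $H(X)=X$, and $U(X)=X+(-1)^n/4$ in layer $n$. A nonempty open set of inputs has confined trajectories along which*

- *$\mathcal E(X^n)\asymp n^{-1/(p-1)}$ if $1<p<2$;*
- *$\mathcal E(X^n)$ decays exponentially if $p=1$.*

**Table 1.** Fastest decay of $\mathcal E$ along confined trajectories. An entry $t^{-a}$ means that $\mathcal E=o(t^{-a})$ is excluded for almost every input (with nonsingular layers), and that some model has $\mathcal E\asymp t^{-a}$ on an open set of inputs.

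| Gate | Exponent | ODE | Network |
|---|---|---|---|
| general | $p>1$ | $t^{-2/(p-1)}$ | $t^{-2/(p-1)}$ |
| general | $p=1$ | exponential decay occurs | exponential decay occurs |
| balanced | $p\ge2$ | $t^{-2/p}$ | $t^{-2/p}$ |
| balanced | $1<p<2$ | $t^{-2/p}$ | $t^{-1/(p-1)}$ |
| balanced | $p=1$ | $t^{-2}$ | exponential decay occurs |

## 5 Related Work

**Gating.** The architecture, its continuous limit and the suggestion of the rate $t^{-2/p}$ in the scalar model are due to Rusch et al. (2023). They use the stability formulation of oversmoothing from Rusch et al. (2022). Zhu et al. (2026) study general graph dynamics by linearizing at constant states. For **G²** with $p>1$ this linearization vanishes, so it cannot detect the rates above. We know of no earlier energy lower bound for **G²** with learned gates.

**Provable mitigation of oversmoothing.** Scholkemper et al. (2025) treat initial residual connections and normalization in linearized GNNs. Chen et al. (2025) obtain rates for almost every input in linear residual GNNs with i.i.d. weights. Haghir Chehreghani (2026) proves that persistent noise gives contractive recurrent GNNs a positive stationary energy.

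These results concern other architectures. Our setting is nonlinear, has arbitrary bounded weight sequences, and reinjects neither the input nor noise. A positive lower bound on the energy is false here, by Proposition 3.1. Proposition 3.5 addresses rank collapse, whose role was emphasized by Roth & Liebig (2023).

**Volume methods.** The use of divergence to study attraction is classical. See Rantzer (2001) for almost-everywhere convergence and Rudykh & Kiselevich (2011) for absence of attraction. Divergence-free nonlinearities are also familiar from lattice Burgers and KPZ equations. Invertibility of contractive residual layers and the expansion of their log-determinant are used by Behrmann et al. (2019). Our contribution is the cancellation for learned gates and its conversion into sharp, size-independent energy bounds.

## 6 Discussion

The protection that **G²** offers depends on the exponent, the gate and the discretization. With a balanced gate and $p\ge2$, learned weights cannot make a typical bounded trajectory smooth at a faster order than plain gated averaging does. For a smooth gate of the form (4), balance can be enforced on any graph by setting $m$ weights to zero.

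Theorem 3.3 has three limitations. It bounds the accumulated energy and the upper limit, and makes no claim at each individual depth. Genericity refers to the hidden input $X(0)$, so an encoder with low-dimensional range could lie in the exceptional set. Finally, ReLU inside the *gate* is covered by Proposition 3.2 but not by (B).

**Future work.** Proposition 4.3 uses two alternating layers. We do not know the optimal exponent for balanced networks with fully shared weights and $1<p<2$.

---

# Supplementary Material

## A Mathematical Details

We first prove three lemmas. Throughout, $N=m(v-1)$, and $C$ may change from line to line.

**A cancellation along edges.** Let $\rho_i$ be the maximum of $\|X_j-X_l\|$ over edges $j\sim l$ with $\operatorname{dist}(i,j)\le2$. A ball of radius two contains at most $1+\bar d^2$ nodes. Hence, for every $s>0$,
$$
\rho_i\le\delta(X)<2R\sqrt m,\qquad \sum_i\rho_i^s\le(1+\bar d^2)\,v\,\mathcal E_s(X). \tag{9}
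$$

**Lemma A.1.** *Assume (A) and $p\ge1$. Then $V$ is Lipschitz on $Q$, and $\|V_i\|\le C\rho_i^p$. Almost everywhere,*
$$
\|DV\|_{\rm op}\le C_1\delta^{p-1},\qquad \|DV\|_F^2\le C\sum_i\rho_i^{2p-2}, \tag{10}
$$
*with the convention $0^0=1$. If (B) also holds, then almost everywhere*
$$
|\operatorname{div}V|\le C\sum_i\rho_i^p. \tag{11}
$$

*Proof.* Fix $i$, and let $\mathbf c\in Q$ be the constant state whose rows all equal $X_i$. Every row of $X$ within graph distance three of $i$ is within $3\rho_i$ of $X_i$. For $\operatorname{dist}(i,l)\le2$, the values $U_l(X)$ and $H_l(X)$ therefore differ from their values at $\mathbf c$ by at most $3L\rho_i$. The values at $\mathbf c$ do not depend on $l$. For $j\in\mathcal N_i\cup\{i\}$ and $l\in\mathcal N_j$, this gives
$$
\|H_j-H_l\|\le6L\rho_i,\qquad \|U_j-U_i\|\le6L\rho_i,\qquad \tau_{jk}\le C\rho_i^p. \tag{12}
$$
The bound on $V_i$ follows. So does the Lipschitz property, since $|z|^p$ is Lipschitz on bounded sets.

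Put
$$\psi(z)=p|z|^{p-1}\operatorname{sgn}z,\qquad r_{ik}=(1-\tau_{ik}^2)(U_{ik}-X_{ik}),$$
with $\psi(0)=0$. For any first partial derivative $\partial$, almost everywhere,
$$
\partial V_{ik}=\tau_{ik}\,\partial(U_{ik}-X_{ik})+r_{ik}\sum_{j\in\mathcal N_i}\psi(H_{ik}-H_{jk})\,\partial(H_{ik}-H_{jk}). \tag{13}
$$
For $p=1$, we use here that a Lipschitz function has zero gradient almost everywhere on its zero set.

By (9) and (12), $|\partial V_{ik}|\le C\rho_i^{p-1}$. The row $V_i$ depends only on nodes within distance two of $i$. Thus each row and column of $DV$ has at most $m(1+\bar d^2)$ nonzero entries, which proves (10).

Now take $\partial=\partial/\partial X_{ik}$ in (13) and sum over $i$ and $k$. The first terms contribute at most $C\sum_i\rho_i^p$ in absolute value. Since $\psi$ is odd, the remaining terms add up to
$$
\sum_k\sum_{\{i,j\}:\,i\sim j}\psi(H_{ik}-H_{jk})\big(r_{ik}\beta^k_{ij}-r_{jk}\beta^k_{ji}\big). \tag{14}
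$$
By (9) and (12),
$$|r_{ik}-r_{jk}|\le C(\rho_i+\rho_i^{2p})\le C\rho_i.$$
By (B), $\beta_{ij}^k(X)$ and $\beta_{ji}^k(X)$ are both within $C\rho_i$ of their common value at $\mathbf c$. All the $r$ and $\beta$ are bounded by $C$. Each term of (14) is therefore at most $C\rho_i^{p-1}\rho_i$ in absolute value, which proves (11). ∎

**The volume of smooth states.**

**Lemma A.2.** *For $q>0$ there is $\Lambda=\Lambda(q,m,R)$ such that*
$$\mu\{\mathcal E_q\le\varepsilon\}\le(\Lambda\varepsilon)^{N/q}\qquad\text{for all }\varepsilon>0.$$

*Proof.* Choose a rooted spanning tree. Use as coordinates the root feature and the $v-1$ differences $Y_i=X_i-X_{\mathrm{parent}(i)}$. This change of variables preserves volume.

If $\mathcal E_q\le\varepsilon$, then $\sum_i\|Y_i\|^q\le v\varepsilon/2\le(v-1)\varepsilon$. The indicator of this event is thus at most $\exp\big(v-1-\sum_i\|Y_i\|^q/\varepsilon\big)$. With $\omega=\int_{\mathbb R^m}e^{-\|y\|^q}dy$, integration gives
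$$
\mu\{\mathcal E_q\le\varepsilon\}\le(2R)^{m-vm}\big(e\,\omega\,\varepsilon^{m/q}\big)^{v-1}.
$$
Take $\Lambda=(e\omega)^{q/m}(2R)^{-q}$. ∎

**Contracting volume costs energy.** Take $p,q$ as in Theorem 3.3, and set
$$I(t)=\int_0^t\mathcal E_q(X(s))\,ds.$$
Let $\Omega=Q$ for the ODE. For the network, let
$$\Omega=\{X\in Q:\ hC_1\delta(X)^{p-1}<1/2\}.$$
By (9), there is $h_0>0$, independent of $v$, such that $\Omega=Q$ whenever $h\le h_0$.

**Lemma A.3.** *Assume (A) and (B). There is $K>0$ such that, for all $t,M\ge0$ and all Borel sets $Z\subset Q$,*
$$
\mu\{X(0):\ X([0,t])\subset\Omega,\ I(t)\le M,\ X(t)\in Z\}\le e^{KvM}\mu(Z).
$$

*Proof.* Consider the map $\Phi_t:X(0)\mapsto X(t)$ on the inputs with $X([0,t])\subset\Omega$. We show that it is injective and Lipschitz, with Jacobian at least $e^{-KvI(t)}$ almost everywhere. The claim then follows by a change of variables.

*The ODE.* Extend $V_t$ continuously to $\overline Q$, and then to the whole space by composing with the nearest-point projection onto $\overline Q$. We use Liouville's formula in the Cauchy–Lipschitz setting (see Ambrosio & Crippa, 2014). It states that a bounded field, measurable in time and uniformly Lipschitz in space, has a bi-Lipschitz flow with
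$$
\det D\Phi_t(X)=\exp\int_0^t\operatorname{div}V_s(\Phi_s(X))\,ds\qquad\text{for almost every }X.
$$
The flow preserves null sets. By Fubini's theorem, (11) therefore holds at almost every time along almost every trajectory under consideration. Together with (9), this gives the Jacobian bound.

*The network.* The set $\Omega$ is open and convex, because $\delta$ is a seminorm. By (10), $hV_n$ is $\frac12$-Lipschitz on $\Omega$, so each layer is bi-Lipschitz there.

The eigenvalues $\lambda$ of $hDV_n$ satisfy $|\lambda|\le\frac12$, and hence $|\log(1+\lambda)-\lambda|\le|\lambda|^2$. Schur's inequality gives $\sum|\lambda|^2\le h^2\|DV_n\|_F^2$. By (9)–(11), almost everywhere in $\Omega$,
$$
\begin{aligned}
\log\det(\mathrm{Id}+hDV_n)&\ge h\operatorname{div}V_n-h^2\|DV_n\|_F^2\\
&\ge-Ch\sum_i\big(\rho_i^p+\rho_i^{2p-2}\big)\ge-Khv\,\mathcal E_q .
\end{aligned}
$$
The chain rule holds almost everywhere for compositions of bi-Lipschitz maps. Summing over the first $\lfloor t/h\rfloor$ layers completes the proof. ∎

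### A.1 Proof of Proposition 3.1 of Main Text

At almost every time, the derivative of $\min_iX_i$ equals $\dot X_i$ at a minimizing node, and this is nonnegative. Thus $X\ge0$ at all times, and the ReLU acts as the identity. In the same way, $\max_iX_i$ is nonincreasing.

We have $|\dot X_i|\le\bar d\,w^{p+1}$. Hence $(w^{-p})'\le2p\bar d$ as long as $w>0$, which gives (6). Holding some nodes fixed affects none of these steps.

For the upper bound, let $\ell$ be the diameter of $\mathcal G$. Fix a time $t_*$, put $w_*=w(t_*)$, and define
$$
u_i(s)=\frac{\max_jX_j(t_*)-X_i(t_*+sw_*^{-p})}{w_*}\in[0,1].
$$
Then $u_i'=\lambda_i\big(\sum_jA_{ij}u_j-u_i\big)$ with $\lambda_i=w_*^{-p}\tau_i$. By concavity of $\tanh$ on $[0,\infty)$,
$$c|u_i-u_j|^p\le\lambda_i\le\bar d\quad(j\in\mathcal N_i),\qquad c=\frac{\tanh(w(0)^p)}{w(0)^p}\le1.$$
In particular, $u_i'\ge-\bar du_i$.

Choose a node $o$ with $u_o(0)=1$. We claim that nodes at distance $l$ from $o$ satisfy $u_i\ge\eta_l$ on $[l,\ell]$, where
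$$
\eta_0=e^{-\bar d\ell},\qquad \eta_{l+1}=e^{-\bar d\ell}\xi_l,\qquad \xi_l=c\,\underline a\,(\eta_l/2)^{p+1}.
$$
The case $l=0$ follows from $u_o'\ge-\bar du_o$. Suppose that $l<\ell$, that $u_j\ge\eta_l$ on $[l,\ell]$, and that $i\sim j$. On this interval, $u_i'\ge\xi_l$ whenever $u_i\le\underline a\eta_l/2$. Since $\xi_l\le\underline a\eta_l/2$, we have $u_i\ge\xi_l$ at some time in $[l,l+1]$. The inequality $u_i'\ge-\bar du_i$ completes the induction.

It follows that
$$w(t_*+\ell w_*^{-p})\le(1-\eta_\ell)w_*,$$
where $\eta_\ell>0$ does not depend on $t_*$. Define $t_0=0$ and $t_{n+1}=t_n+\ell w(t_n)^{-p}$. The numbers $w(t_n)^{-p}$ grow at least geometrically, so $t_{n+1}\le Cw(t_n)^{-p}$. For $t\in[t_n,t_{n+1}]$, we obtain $w(t)^p\le w(t_n)^p\le C/t$. Finally, $\mathcal E\asymp w^2$ on a connected graph. ∎

### A.2 Proof of Proposition 3.2 of Main Text

By Lemma A.1, $\delta(V(X))\le C\delta(X)^p$. For the ODE, this gives $\dot\delta\ge-C\delta^p$ almost everywhere, and integration yields the claim.

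For the network, write $\delta_n=\delta(X^n)$. Then $\delta_{n+1}\ge\delta_n(1-C\delta_n^{p-1})$. It suffices to treat the case where every $\delta_n$ is positive and $\delta_n\to0$. For large $n$ we then have $\delta_{n+1}^{1-p}\le\delta_n^{1-p}+C$. Hence $\liminf_n n^{1/(p-1)}\delta_n>0$. ∎

### A.3 Proof of Theorem 3.3 of Main Text

For $M,T>0$, let $B$ be the set of inputs with $X([0,T])\subset\Omega$ and $I(T)\le M$. By Markov's inequality, each such trajectory has $\mathcal E_q(X(t))\le2M/T$ for a set of times in $[0,T]$ of measure at least $T/2$. Fubini's theorem and Lemmas A.2 and A.3 give
$$
\frac T2\,\mu(B)\le\int_0^T\mu\Big\{X(0)\in B:\ \mathcal E_q(X(t))\le\frac{2M}T\Big\}\,dt\le T\,e^{KvM}\Big(\frac{2\Lambda M}T\Big)^{N/q}.
$$
Using $v\le2N$, $N\ge1$ and $x\le e^x$, we obtain
$$
\mu(B)\le\Big(\frac{2^{q+1}\Lambda M\,e^{2qKM}}T\Big)^{N/q}\le\Big(\frac{e^{C_0M}}T\Big)^{N/q},\qquad C_0=2^{q+1}\Lambda+2qK.
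$$
Set $\kappa=1/(2C_0)$ and $M=\kappa\log T$. Then $\mu(B)\le T^{-N/(2q)}$. This proves (a), where $\Omega=Q$.

The same bound holds for every $h$, and it is summable along $T=2^l$. By the Borel–Cantelli lemma and the monotonicity of $I$, almost every input whose trajectory stays in $\Omega$ satisfies
$$
\liminf_{T\to\infty}\frac{I(T)}{\log T}\ge\kappa. \tag{15}
$$
Both assertions in (8) follow from (15). This proves (b) for the ODE.

Now consider the network with arbitrary $h\le1$. If $\mathcal E_q(X^n)\not\to0$, then (8) is immediate. Otherwise, a confined trajectory stays in $\Omega$ from some layer $n_0$ on.

Apply (15) to the network restarted at layer $n_0$. Its exceptional inputs form a null set. Since the first $n_0$ layers are nonsingular, the confined trajectories with $X^{n_0}$ in this set come from a null set of inputs. Discard the union of these sets over $n_0$. A finite shift of time does not affect (15), so (8) follows.

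The last assertion follows from $\mathcal E_q\asymp\mathcal E^{q/2}$. ∎

### A.4 Proof of Proposition 3.4 of Main Text

(i) For almost every $X$, at most $vm$ values of $h$ make $\mathrm{Id}+hDV_n(X)$ singular. Over any finite set of values of $h$, the measures of the singular sets therefore sum to at most $vm$. Only countably many of them can be positive. Take the union over $n$.

(ii) We have $DU=DU^l$ almost everywhere on $\{U=U^l\}$. It therefore suffices to treat an arbitrary real-analytic $U$.

Consider those functions $w=H_{ik}-H_{jk}$, $i\sim j$, that are not identically zero. The set $O\subset Q$ where none of them vanishes is open and has full measure. On $O$, the function $J=\det(\mathrm{Id}+hDV)$ is real analytic. Suppose that $J$ vanishes on a set of positive measure. Then it vanishes in a neighborhood of some $Y\in O$.

Restrict to the segment $X=sY$, $s\in[0,1]$. By (13), the entries of $DV$ are finite sums of terms
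$$\tau_{ik}\,a(s)\qquad\text{and}\qquad(1-\tau_{ik}^2)\,\psi(w(s))\,a(s),$$
where the functions $a$ and $w$ are analytic on $[0,1]$. They extend holomorphically to a connected complex neighborhood of $[0,1]$. Each $w$ is nonzero at $s=1$, so its zeros are isolated. Each $w$ vanishes at $s=0$, because $H$ preserves constant states.

For real $s$ near $1$, and with a fixed sign for each $w$,
$$
|w|^p=e^{p\log(\pm w)},\qquad \psi(w)=\pm p\,e^{(p-1)\log(\pm w)}.
$$
Continue these logarithms along a path that avoids all the zeros and ends at a point $s_*$ near $0$. The functions $\tau_{ik}$, and hence $J$, continue meromorphically along the path. Since $J$ vanishes near $s=1$, its continuation is identically zero.

The exponent $p$ is real. Whatever the path, the two continued expressions therefore have moduli $|w(s_*)|^p$ and $p|w(s_*)|^{p-1}$. As $p>1$, both tend to zero when $s_*\to0$. The continued matrix $DV$ thus tends to zero, and the continued determinant tends to $1$. This is a contradiction. ∎

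### A.5 Proof of Proposition 3.5 of Main Text

Let $a=\deg P$. The polynomial sublevel estimate (Carbery & Wright, 2001) gives
$$\mu\{|P|\le\varepsilon\}\le C_P\,\varepsilon^{1/a},$$
where $C_P$ depends on $P$ and $Q$. Let $t_n=nh$ for the network and $t_n=n$ for the ODE. Fix $\eta>0$. By Lemma A.3, the inputs satisfying
$$
X([0,t_n])\subset\Omega,\qquad I(t_n)\le\frac{\eta n}{2aKv},\qquad |P(X^n)|\le e^{-\eta n}
$$
have measure at most $C_Pe^{-\eta n/(2a)}$. This is summable in $n$.

If $\mathcal E(X(t))\to0$, then $I(t_n)=o(n)$. For almost every such trajectory that stays in $\Omega$, the Borel–Cantelli lemma thus gives $|P(X^n)|>e^{-\eta n}$ for all large $n$. Let $\eta\to0$ along a sequence, and use that $P$ is bounded on $Q$. Trajectories that stay in $\Omega$ only from some layer on are handled by the restart argument of Section A.3. ∎

### A.6 Proof of Proposition 4.1 of Main Text

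Each $|X_{ik}|$ is nonincreasing. For the ODE, it decays at the rate $\tau_{ik}$. For the network, each layer multiplies it by $1-h\tau_{ik}\le e^{-h\tau_{ik}}$. In both cases, for $0<\varepsilon\le R$,
$$
\int_0^\infty\tau_{ik}\,\mathbf 1_{\{|X_{ik}|>\varepsilon\}}\,dt\le1+\log(R/\varepsilon).
$$
The term $1$ accounts for the layer in which the threshold is crossed.

The argument of $\tanh$ in (1) is at most $\bar d(2R)^p$, so it is at most $C\tau_{ik}$. Every edge $i\sim j$ therefore satisfies
$$
|X_{ik}-X_{jk}|^p\le(2\varepsilon)^p+C\tau_{ik}\mathbf 1_{\{|X_{ik}|>\varepsilon\}}+C\tau_{jk}\mathbf 1_{\{|X_{jk}|>\varepsilon\}}.
$$
Sum over edges and channels, divide by $v$, and integrate over $[0,T]$. The choice $\varepsilon=RT^{-1/p}$ gives the claim. ∎

### A.7 Proof of Proposition 4.2 of Main Text

We use the following elementary fact here and in Section A.8. Suppose that $y_n\downarrow0$ is a positive sequence and $y_n-y_{n+1}\asymp y_n^{1+s}$ for some $s>0$. Then $y_{n+1}^{-s}-y_n^{-s}\asymp1$ for large $n$, so $y_n\asymp n^{-1/s}$.

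For $H=X+2AX$, we have $H_1-H_0=-z_2$ and $H_2-H_0=-z_1$. For $z_1,z_2>0$, the rates are therefore
$$
\tau_1=\tanh(z_2^p),\qquad \tau_2=\tanh(z_1^p),\qquad \tau_0=\tanh(z_1^p+z_2^p).
$$
If $z_1,z_2<\frac14$, the mean value theorem gives
$$
V_a-V_0=-\tfrac14\theta_az_a^p,\qquad \tfrac12\le\theta_a\le1\qquad(a=1,2). \tag{16}
$$
Moreover,
$$0\le V_0\le\tfrac14(z_1^p+z_2^p)\le-2\sum_{a=1}^2(V_a-V_0).$$
For both dynamics, each $z_a$ thus stays positive and decreases to zero. The total increase of $X_0$ is at most $2(z_1(0)+z_2(0))$. All inputs with $|X_0|<\frac18$ and $0<z_a<\frac18$ therefore have confined trajectories.

By (16), $z_a\asymp t^{-1/(p-1)}$ if $p>1$, and $z_a$ decays exponentially if $p=1$. Since $\mathcal E=\frac23(z_1^2+z_2^2)$, the first claim follows.

The set $\{z_1=z_2\}$ is invariant. On it, the gate $H(X)=X$ produces the same three rates, which proves the last claim. ∎

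### A.8 Proof of Proposition 4.3 of Main Text

Put $\gamma=h/4$ and $r=\sqrt{z_1z_2}$. We work in the cone
$$\Gamma=\{z_1,z_2>0,\ \tfrac12<z_1/z_2<2\},$$
with $r$ small. Constants in this proof depend on $p$ and $h$.

Let one prime denote the state after an even layer, and two primes the state after the following odd layer. The rates are $\tau_a=\tanh|z_a|^p$ and $\tau_0=\tanh(|z_1|^p+|z_2|^p)$. Since $\tanh x=x+O(x^3)$,
$$
z_1'=z_1-\gamma z_2^p+O(r^{3p}),\qquad z_1''=z_1'+\gamma(z_2')^p+O(r^{3p}),
$$
and likewise with the indices exchanged. Here $z_a'>0$ and $z_a'\asymp r$, because $\gamma\le\frac14$ and $r$ is small. Taylor's formula gives
$$
(z_2')^p=z_2^p-p\gamma z_2^{p-1}z_1^p+O\big(r^{3p}+(p-1)r^{3p-2}\big).
$$
Put $\alpha=p-1$ if $p>1$, and $\alpha=2$ if $p=1$. The terms linear in $\gamma$ cancel, leaving
$$
z_a''=z_a\Big(1-p\gamma^2r^{2p-2}\big(1+O(r^\alpha)\big)\Big)\qquad(a=1,2). \tag{17}
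$$
For small $r$, (17) implies $r-r''\asymp r^{2p-1}$ and
$$
\Big|\log\frac{z_1''}{z_2''}-\log\frac{z_1}{z_2}\Big|\le Cr^{2p-2+\alpha}\le C\big(r^\alpha-(r'')^\alpha\big).
$$
The center moves by
$$
|X_0''-X_0|=\gamma|\tau_0-\tau_0'|\le Cr^{2p-1}\le C(r-r'').
$$
Both bounds telescope over successive pairs of layers.

Start with $z_1,z_2>0$ and with $|X_0|$, $r$ and $|\log(z_1/z_2)|$ sufficiently small. These conditions define a nonempty open set. By induction, the trajectory lies in $\Gamma$ at all even depths and stays in $Q$.

At even depths, $r-r''\asymp r^{2p-1}$ gives $r\asymp n^{-1/(2p-2)}$ if $p>1$, and geometric decay if $p=1$. At odd depths, $z_a'\asymp r$. Since $\mathcal E\asymp r^2$, the proof is complete. ∎
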